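\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Fqm}{\mathbb{F}_{q^m}}
\newcommand{\Code}{\mathcal{C}}
\newcommand{\Rate}{\mathcal{R}}
\newcommand{\RGV}{\mathcal{R}_{\mathrm{GV}}}
\newcommand{\RDV}{\mathcal{R}_{\mathrm{DV}}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\M}{\boldsymbol{M}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\dv}{div}

\title{Multilevel Codes Beyond the Gilbert--Varshamov Bound in the Sum-Rank Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
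\maketitle

\begin{abstract}
We improve the asymptotic Gilbert--Varshamov (GV) bound of Ott, Puchinger, and Bossert for $\Fqm$-linear sum-rank-metric codes with growing $m\times\eta$ blocks of aspect ratio $\xi=m/\eta\geq1$.
Our codes exist for an infinite sequence of block numbers and for $m$ divisible by a suitable constant.
At relative distance $\delta$, the GV bound lies $\delta(1-\delta)/\xi$ below the Singleton bound.
For all $q$ and $\xi\geq2$, we achieve a gap of at most $2/(q^{\lfloor\xi/2\rfloor}-1)$.
For square blocks, we achieve the rate $1-\frac32\delta-\frac1{q-1}$.
If $q\geq19$, this exceeds both the GV bound and the line $1-\delta-1/(\sqrt q-1)$ on an interval.
The GV bound is exceeded on some interval of distances whenever $q\geq607$, or $\xi\geq14$, or $\xi=1$.
We also show that for square blocks and fixed $q$ and $0<\delta<1$, the Singleton defect of every code is at least linear in the number of blocks.
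\end{abstract}

\section{Introduction}

A word in the sum-rank metric consists of $\ell$ matrices of size $m\times\eta$ over $\Fq$, and its weight is the sum of their ranks.
Codes in this metric are used in multishot network coding \cite{nobrega} and distributed storage \cite{universal}.
For $\eta\leq m$, the Singleton bound limits the asymptotic rate at relative distance $\delta$ to $1-\delta$.
Linearized Reed--Solomon codes \cite{lrs} attain it, but they have fewer than $q$ blocks.

Byrne, Gluesing-Luerssen, and Ravagnani \cite{byrne} gave asymptotic bounds for many blocks of bounded size.
Ott, Puchinger, and Bossert \cite[Theorem~7]{ott} treated growing blocks.
For $m=\xi\eta\to\infty$ and $\log\ell=o(m)$, they obtained $\Fqm$-linear codes on the Gilbert--Varshamov (GV) bound
\begin{equation}\label{eq:gv}
\RGV(\xi,\delta)=1-\delta-\frac{\delta(1-\delta)}{\xi}.
\end{equation}
Random linear codes reach this rate \cite[Theorem~8]{ott}, and by \cite[Corollary~2.4]{densities} they do not exceed it.

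Three kinds of improvements have appeared since.
Abiad, Reijnders, and Tait \cite{abiad} gain a logarithmic factor in the code size for certain parameters, which leaves the rate unchanged.
Chen \cite{chen} and Lao et al.\ \cite{lao} use outer codes in the Hamming metric, and the latter exceed the GV bound for some small block sizes.
Berardini and Caruso \cite{berardini} and Beelen et al.\ \cite{beelen} exceed it for large $q$ with linearized algebraic geometry (AG) codes.
These codes have one $m\times m$ block per rational place of a curve of genus $g$ over $\Fq$, and the Singleton defect in the estimates \cite[Corollaries~III.4 and~III.5]{beelen} is at least $m(g-1)$.
By the Drinfeld--Vl\u{a}du\c{t} bound, such estimates cannot give an asymptotic rate above
\begin{equation}\label{eq:dv}
\RDV(\delta)=1-\delta-\frac{1}{\sqrt q-1}.
\end{equation}
For $q\leq25$, this line never exceeds \eqref{eq:gv}.

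In this paper, we prove one lower bound for each intermediate field $\Fq\subseteq\FF_{q^s}\subseteq\Fqm$ (Theorems~\ref{thm:finite} and~\ref{thm:main}).
The codes are $\Fqm$-linear, and their blocks may grow at any speed.
The asymptotic bound assumes $\eta\leq m$ and $s\mid m$, and $\ell$ runs through an infinite sequence that depends only on $q^s$.
It has the following consequences.
\begin{itemize}
\item For every $q$, including $q=2$, the gap to the Singleton bound decays exponentially in $\xi$, in place of the order $1/\xi$ in \eqref{eq:gv}.
\item For square blocks and $q\geq19$, the bounds \eqref{eq:gv} and \eqref{eq:dv} are exceeded simultaneously on an interval, by an amount that does not depend on the block size.
\item For all pairs $(q,\xi)$ with $\xi\geq1$ outside a bounded set, \eqref{eq:gv} is exceeded on some interval of distances.
\end{itemize}
We also give an upper bound in closed form (Theorem~\ref{thm:upper}).
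We do not determine the optimal rate, and we claim no improvement for the remaining pairs, which include $q=\xi=2$.

The construction follows the multilevel principle of Blokh and Zyablov \cite{blokh} with nested Gabidulin codes \cite{gabidulin} as inner codes.
In this respect it is closest to \cite{chen}.
The difference is that our outer codes are sum-rank-metric codes over the intermediate field.
They are a variant of the codes in \cite{berardini}.
That a code for a larger base field also serves a smaller one is a standard observation, and it accounts for the first level.
The new step is Lemma~\ref{lem:inner}, by which each unit of rank over $\FF_{q^s}$ on level $j$ forces $j$ units of rank over $\Fq$.

\section{Preliminaries}

Our notation follows \cite{ott}.
Throughout, $q$ is a prime power, $1\leq\eta\leq m$, $n=\ell\eta$, and $L=\Fqm$.
We write $[a]_+=\max\{a,0\}$.
For a subfield $F\subseteq L$ and a vector $\x$ over $L$, let $\rk_F(\x)$ be the dimension of the $F$-span of its entries.

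\begin{definition}
The \emph{sum-rank weight over $F$} of a vector $\x=[\x_1|\ldots|\x_\ell]$ over $L$ is
\[
\wt_F(\x)=\textstyle\sum_{b=1}^{\ell}\rk_F(\x_b).
\]
A code $\Code\subseteq(L^\eta)^\ell$ has \emph{minimum distance at least $d$} if $\wt_{\Fq}(\x-\x')\geq d$ for all distinct $\x,\x'\in\Code$.
It is \emph{linear} if it is an $L$-subspace.
\end{definition}

We put $k=\log_{q^m}|\Code|$ and call $k/n$ the rate.
A code of minimum distance $d$ satisfies the Singleton bound $k\leq n-d+1$ \cite{lrs,byrne}.
The difference $n-d+1-k$ is its \emph{Singleton defect}.

If $z_1,\ldots,z_c\in L$ are linearly independent over a subfield $\FF_u$, then the \emph{Moore matrix} $(z_i^{u^h})_{1\leq i\leq c,\,0\leq h<c}$ is invertible.

For function fields we refer to \cite{stichtenoth}.
A function field over $F$ is understood to have full constant field $F$.
Its Riemann--Roch spaces satisfy $\dim\mathcal{L}(G)\geq\deg G+1-g$, where $g$ is the genus.
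Let $N_u(g)$ be the largest number of rational places in genus $g$ over $\FF_u$, and let $A(u)=\limsup_{g\to\infty}N_u(g)/g$.
By results of Serre, Drinfeld--Vl\u{a}du\c{t}, Ihara, and Tsfasman--Vl\u{a}du\c{t}--Zink (see \cite[Chapter~7]{stichtenoth}),
\begin{equation}\label{eq:ihara}
0<A(u)\leq\sqrt u-1,
\end{equation}
with equality on the right if $u$ is a square.

Finally, we use Lang's theorem \cite{lang}: if $J$ is an abelian variety over a finite field $F$ with Frobenius map $\pi$, then $\pi-1$ is surjective on $J(\overline F)$.

\section{Bounds in the Sum-Rank Metric}

We begin with the upper bound.
We then construct the multilevel codes and derive the main result, Theorem~\ref{thm:main}, together with simplified forms of it.
A numerical comparison closes the section.

\subsection{An Upper Bound}

For $\xi\geq1$, the asymptotic sphere-packing bound $(1-\frac\delta2)(1-\frac{\delta}{2\xi})$ of \cite[Theorem~5]{ott} is at least $1-\delta$.
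The following averaging argument of Plotkin type goes below the Singleton bound.

\begin{theorem}\label{thm:upper}
Let $\Code\subseteq(L^\eta)^\ell$ be a code, not necessarily linear, with $|\Code|\geq2$ and minimum distance $d$.
Then
\[
k\leq n-d+2-\frac t2,\quad
t=\min\Big\{n-d,\Big\lfloor\frac{d}{\eta q^{m-\eta+2}}\Big\rfloor\Big\}.
\]
\end{theorem}
\begin{IEEEproof}
By the Singleton bound, we may assume $t\geq1$.
Put $\ell'=\lfloor d/\eta\rfloor$, so that $t/\ell'\leq q^{-(m-\eta+2)}$.
Choose $n-d-t$ coordinates outside the first $\ell'$ blocks, and keep only the codewords that take a most frequent value on them.
Two such words differ in at most $d+t-\ell'\eta$ coordinates outside the first $\ell'$ blocks.
Hence their first $\ell'$ blocks form a code $\Code'$ of minimum distance at least $\ell'\eta-t>0$, and $|\Code'|\geq|\Code|\,q^{-m(n-d-t)}$.

Let $j=\lfloor t/2\rfloor+1\leq t$.
Choose a set $B$ of $j$ of the $\ell'$ blocks uniformly at random, and independent uniform vectors $\vv_b\in\Fq^\eta\setminus\{0\}$ for $b\in B$.
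Put $h(\x)=(\x_b\vv_b^\top)_{b\in B}\in L^j$.

Fix distinct $\x,\x'\in\Code'$ and let $c_b=\eta-\rk_{\Fq}(\x_b-\x'_b)$.
Then $\sum_bc_b\leq t$.
The equality $h(\x)=h(\x')$ requires $c_b>0$ for all $b\in B$, which has probability at most $\binom tj/\binom{\ell'}j\leq(t/\ell')^j$.
Given $B$, the equality has probability
\[
\prod_{b\in B}\frac{q^{c_b}-1}{q^\eta-1}\leq q^{t-\eta j}.
\]
Its total probability is thus at most $q^{t-2j-mj}\leq\frac12q^{-mj}$.

For each fixed $h$, two independent uniform words of $\Code'$ have the same image with probability at least $q^{-mj}$, by the Cauchy--Schwarz inequality.
Therefore $q^{-mj}\leq|\Code'|^{-1}+\frac12q^{-mj}$.
This gives $|\Code'|\leq2q^{mj}\leq q^{m(t/2+2)}$, and the claim follows.
\end{IEEEproof}

\begin{remark}
For $m=\eta$ and $d=\delta n$, the Singleton defect is at least $\frac12\min\{(1-\delta)n,\lfloor\delta\ell/q^2\rfloor\}-1$.
For fixed $q$ and $0<\delta<1$, this is linear in $\ell$, uniformly in the block size.
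The induced Plotkin bound \cite{byrne} gives a defect of only about $\delta\ell\eta q^{-m}$.
Linear and semidefinite programming bounds for individual parameter sets are studied in \cite{sdp}.
\end{remark}

\subsection{A Multilevel Lower Bound}

Fix a divisor $s$ of $m$, and put $F=\FF_{q^s}$ and $r=m/s$.
We divide the $\eta$ positions of a block into levels of sizes
\begin{equation}\label{eq:levels}
\eta_j=\big[\min\{r,\eta-(j-1)r\}\big]_+,\qquad j=1,\ldots,s.
\end{equation}
These sizes are non-increasing, and they sum to $\eta$ since $\eta\leq rs$.
Label the positions by the pairs $(u,j)$ with $1\leq u\leq\eta_j$.
For fixed $u$, the index $j$ then ranges over $1,\ldots,e_u$ for some $e_u\leq s$.

Let $\theta_1,\ldots,\theta_s$ be a basis of $F$ over $\Fq$.
For a single block $\x\in L^\eta$, define the syndromes $S_j(\x)\in L^{\eta_j}$ by
\[
S_j(\x)_u=\sum_{i=1}^{e_u}x_{u,i}\,\theta_i^{q^{j-1}},\qquad u=1,\ldots,\eta_j.
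\]

\begin{lemma}\label{lem:inner}
The map $(S_1,\ldots,S_s):L^\eta\to\bigoplus_jL^{\eta_j}$ is an $L$-linear bijection.
If $S_i(\x)=0$ for all $i<j$, then
\[
\rk_{\Fq}(\x)\geq j\cdot\rk_F\big(S_j(\x)\big).
\]
\end{lemma}
\begin{IEEEproof}
For each $u$, the map acts on $(x_{u,1},\ldots,x_{u,e_u})$ by an invertible Moore matrix.
This proves the first claim.

Let $W\subseteq L$ be the $\Fq$-span of the entries of $\x$.
Then $V=W\otimes_{\Fq}F$ is an $F$-vector space of dimension $\rk_{\Fq}(\x)$, with $F$ acting on the second factor.
Choose $U\subseteq\{1,\ldots,\eta_j\}$ such that the entries $S_j(\x)_u$, $u\in U$, are a basis of the $F$-span of all entries of $S_j(\x)$.
It suffices to show that the $j|U|$ elements
\[
z_{u,t}=\sum_{i=1}^{e_u}x_{u,i}\otimes\theta_i^{q^t},\qquad u\in U,\ 0\leq t<j,
\]
of $V$ are linearly independent over $F$.

For $h\geq0$, define the $\Fq$-linear map $\mu_h:V\to L$ by $\mu_h(w\otimes c)=wc^{q^h}$.
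It satisfies $\mu_h(cz)=c^{q^h}\mu_h(z)$ for $c\in F$, and
\[
\mu_h(z_{u,t})=S_{h+t+1}(\x)_u\qquad\text{if }h+t<j.
\]
Suppose that $\sum_{u,t}c_{u,t}z_{u,t}=0$ with $c_{u,t}\in F$ not all zero.
Let $t^*$ be the largest $t$ for which some $c_{u,t}$ is nonzero, and apply $\mu_h$ with $h=j-1-t^*$.
The terms with $t<t^*$ vanish by the hypothesis on $\x$.
What remains is
\[
\textstyle\sum_{u\in U}c_{u,t^*}^{q^h}\,S_j(\x)_u=0,
\]
which contradicts the choice of $U$.
\end{IEEEproof}

We turn to the outer codes.
Let $K$ be a function field over $F$ of genus $g$ with distinct rational places $P_0,P_\infty,P_1,\ldots,P_\ell$.
Its constant field extension $K'=KL$ also has genus $g$.
The automorphism $\tau:z\mapsto z^{q^s}$ of $L$ extends to a generator of $\mathrm{Gal}(K'/K)$, which has order $r$.
Each of the $\ell+2$ places has a unique extension to $K'$, which is rational over $L$ and fixed by $\tau$ \cite[Section~3.6]{stichtenoth}.
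We denote it by the same symbol.

\begin{lemma}\label{lem:divisor}
There are $y\in K^*$ and a divisor $E$ of $K'$ of degree zero, whose support avoids the $\ell+2$ places, such that in $K'$
\begin{equation}\label{eq:y}
\dv(y)=P_0-P_\infty+\textstyle\sum_{i=0}^{r-1}\tau^iE.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $J$ be the Jacobian of $K$ and $\pi$ its Frobenius map over $F$.
Then $J(L)$ is the group of divisor classes of degree zero of $K'$, and $\tau$ acts on it as $\pi$.
Let $c\in J(F)$ be the class of $P_\infty-P_0$.
Lang's theorem over $L$ gives $c'\in J(\overline F)$ with $(\pi^r-1)c'=c$.
Put $e=(\pi-1)c'$.
Then $(\pi^r-1)e=(\pi-1)c=0$, so $e\in J(L)$, and $\sum_{i<r}\pi^ie=c$.

By weak approximation, $e$ contains a divisor $E$ that avoids the $\ell+2$ places.
Now \eqref{eq:y} holds for some nonzero $y\in K'$.
Its divisor is fixed by $\tau$, so $\tau(y)/y$ lies in $L^*$, and it has norm $1$.
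By Hilbert's Theorem~90, we can multiply $y$ by an element of $L^*$ so that $\tau(y)=y$.
\end{IEEEproof}

The next lemma adapts the linearized AG codes of \cite{berardini}, and its determinant argument comes from there.
Codes from division algebras over function fields go back to \cite{morandi}.
We include a proof because our choice of $y$ and of the Riemann--Roch spaces differs.

\begin{lemma}\label{lem:outer}
Let $1\leq a\leq r$ and $D\geq1$ be integers.
There is an $L$-subspace of $(L^a)^\ell$ of dimension at least $\ell a-D+1-rg$ whose nonzero words satisfy $\wt_F\geq D$.
\end{lemma}
\begin{IEEEproof}
Put $\kappa=\ell a-D$.
If $\kappa<0$, the zero space suffices, so let $\kappa\geq0$.
Take $y$ and $E$ from Lemma~\ref{lem:divisor}.

\emph{The algebra.}
Let $\mathcal{D}=\bigoplus_{i=0}^{r-1}K'X^i$ be the cyclic algebra with $Xz=\tau(z)X$ for $z\in K'$ and $X^r=y$.
Give a nonzero monomial $zX^i$ the value $r\,v_{P_0}(z)+i$.
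Since $v_{P_0}(y)=1$, values add when monomials are multiplied.
The monomials of a nonzero element have distinct values modulo $r$, so exactly one has the least value.
In a product of two nonzero elements, the product of these two monomials cannot cancel.
Hence $\mathcal{D}$ has no zero divisors.

\emph{The messages.}
Put $E_i=\sum_{h=0}^{i-1}\tau^hE$ for $i\geq0$.
These divisors have degree zero and satisfy $\tau^jE_i=E_{i+j}-E_j$ and $E_{i+r}=E_i+E_r$.
Let $\mathcal{M}$ be the $L$-space of all $f=\sum_{i<r}f_iX^i$ with
\[
f_i\in\mathcal{L}\Big(E_i+\Big\lfloor\frac{\kappa-i}{r}\Big\rfloor P_\infty\Big).
\]
Its dimension is at least
\[
\sum_{i=0}^{r-1}\Big(\Big\lfloor\frac{\kappa-i}{r}\Big\rfloor+1-g\Big)=\kappa+1-rg.
\]

\emph{A determinant.}
Let $0\neq f\in\mathcal{M}$.
Right multiplication by $f$ is an injective endomorphism of the left $K'$-vector space $\mathcal{D}$.
Its matrix $\M=(M_{jh})_{0\leq j,h<r}$ is given by $X^jf=\sum_hM_{jh}X^h$, that is,
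\[
M_{jh}=\begin{cases}
\tau^j(f_{h-j}),&h\geq j,\\
y\,\tau^j(f_{h-j+r}),&h<j.
\end{cases}
\]
Thus $\det\M\neq0$.
By \eqref{eq:y} and the identities for the $E_i$, each nonzero entry satisfies
\[
\dv(M_{jh})\geq E_j-E_h-\frac{\kappa+j-h}{r}P_\infty .
\]
Along any permutation, the right-hand sides sum to $-\kappa P_\infty$.
So $\det\M\in\mathcal{L}(\kappa P_\infty)$, and therefore
\begin{equation}\label{eq:zeros}
\textstyle\sum_{b=1}^{\ell}v_{P_b}(\det\M)\leq\kappa.
\end{equation}

\emph{Evaluation.}
Let $1\leq b\leq\ell$.
All $f_i$ and $M_{jh}$ are regular at $P_b$, and $y(P_b)\in F^*$.
Choose $\alpha_b\in L^*$ of norm $y(P_b)$ over $F$, and put $\phi_b(z)=\alpha_b\tau(z)$ for $z\in L$.
Then $\phi_b^r(z)=y(P_b)z$.
Define the $F$-linear map
\[
f^{(b)}=\textstyle\sum_{i<r}f_i(P_b)\,\phi_b^i:\ L\to L.
\]
For $z\in\ker f^{(b)}$ and $0\leq j<r$, we have
\[
0=\phi_b^j\big(f^{(b)}(z)\big)=\textstyle\sum_{h<r}M_{jh}(P_b)\,\phi_b^h(z).
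\]
Hence $(\phi_b^h(z))_{h<r}$ lies in the right kernel of $\M(P_b)$.
Each $\phi_b^h$ is a nonzero multiple of $\tau^h$.
By the invertibility of Moore matrices, $F$-independent elements $z$ therefore give $L$-independent vectors.

Let $c_b=\dim_F\ker f^{(b)}$.
After right multiplication by a suitable invertible matrix over $L$, at least $c_b$ columns of $\M$ vanish at $P_b$.
So $v_{P_b}(\det\M)\geq c_b$, and \eqref{eq:zeros} yields $\sum_bc_b\leq\kappa$.

Finally, fix $F$-independent $\beta_1,\ldots,\beta_a\in L$, and encode $f$ as the word with blocks $(f^{(b)}(\beta_1),\ldots,f^{(b)}(\beta_a))$.
The encoding is $L$-linear.
For $f\neq0$, the word has $\wt_F\geq\sum_b(a-c_b)\geq D$.
In particular, the encoding is injective.
\end{IEEEproof}

\begin{theorem}[Multilevel Bound]\label{thm:finite}
Let $\eta\leq m$, $s\mid m$, $r=m/s$, and $1\leq d\leq n$.
Suppose that there is a function field over $\FF_{q^s}$ of genus $g$ with at least $\ell+2$ rational places.
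Then there is an $\Fqm$-linear code with $\ell$ blocks of length $\eta$, minimum distance at least $d$, and dimension
\[
k\geq\sum_{j=1}^{s}\Big[\ell\eta_j-\Big\lceil\frac dj\Big\rceil+1-rg\Big]_+,
\]
where $\eta_j$ is given by \eqref{eq:levels}.
\end{theorem}
\begin{IEEEproof}
Let $\Code_j$ be the space from Lemma~\ref{lem:outer} with $a=\eta_j$ and $D=\lceil d/j\rceil$, or the zero space if $\eta_j=0$.
Let $\Code$ consist of all $\x\in(L^\eta)^\ell$ such that
\[
\x^{(j)}:=[S_j(\x_1)|\ldots|S_j(\x_\ell)]\in\Code_j,\qquad j=1,\ldots,s.
\]
By Lemma~\ref{lem:inner}, $\Code$ is linear of dimension $\sum_j\dim\Code_j$.

For $0\neq\x\in\Code$, let $j$ be minimal with $\x^{(j)}\neq0$.
The hypothesis of Lemma~\ref{lem:inner} then holds in every block, so
\[
\wt_{\Fq}(\x)\geq j\cdot\wt_F(\x^{(j)})\geq j\lceil d/j\rceil\geq d.
\]
This proves the claim.
\end{IEEEproof}

\begin{remark}
For $s=1$ there is a single level, and we obtain a linearized AG code over $\Fq$.
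For $s=m$ the outer codes are Hamming-metric codes, as in \cite{chen}.
In that case the guaranteed rate for $\eta,\ell\to\infty$ is at most $1-\delta+\delta\ln\delta$, which is below \eqref{eq:gv}.
The improvements below come from keeping $s>1$ fixed while $r$ grows.
\end{remark}

\subsection{Asymptotic and Simplified Bounds}

For an integer $s\geq1$ and a real number $\xi\geq1$, put $\rho=\xi/s$ and
\[
\Rate_s(\xi,\delta)=\sum_{j=1}^{s}\Big[\min\{\rho,1-(j-1)\rho\}-\frac\delta j-\frac{\rho}{A(q^s)}\Big]_+ .
\]

\begin{theorem}[Asymptotic Multilevel Bound]\label{thm:main}
For every prime power $q$ and integer $s\geq1$, there are integers $\ell_1<\ell_2<\cdots$ with the following property.
Let $0<\delta<1$, and let $\eta^{(i)}\leq m^{(i)}$ be any positive integers with $s\mid m^{(i)}$ and $m^{(i)}/\eta^{(i)}\to\xi<\infty$.
Then there are linear codes over $\FF_{q^{m^{(i)}}}$ with $\ell_i$ blocks of length $\eta^{(i)}$ and relative minimum distance at least $\delta$, whose rates satisfy
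\[
\liminf_{i\to\infty}\frac{k_i}{n_i}\geq\Rate_s(\xi,\delta).
\]
\end{theorem}
\begin{IEEEproof}
Choose function fields over $\FF_{q^s}$ with genera $g_i\to\infty$ and $N_i$ rational places such that $N_i/g_i\to A(q^s)$.
Since $A(q^s)>0$, we may assume that $\ell_i=N_i-2$ is positive and increasing.
Apply Theorem~\ref{thm:finite} with $d=\lceil\delta n\rceil$.
We omit the index $i$ and use $\lceil d/j\rceil-1\leq d/j$ to get
\[
\frac kn\geq\sum_{j=1}^{s}\Big[\frac{\eta_j}{\eta}-\frac{d}{jn}-\frac r\eta\cdot\frac g\ell\Big]_+ .
\]
As $r/\eta\to\rho$, $d/n\to\delta$, and $g/\ell\to1/A(q^s)$, the right-hand side tends to $\Rate_s(\xi,\delta)$.
\end{IEEEproof}

The block size is not tied to $\ell_i$.
In particular, $\ell$, $\eta$, and $m$ may grow proportionally, as in the setting of \cite{ott}.
Even values of $s$ give the following explicit forms.

\begin{corollary}[Simplified Bounds]\label{cor:simple}
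Let $q$ be any prime power and $0<\delta<1$.
\begin{itemize}
\item[(i)] If $\xi\geq2$ and $s=2\lfloor\xi/2\rfloor$, then
\begin{align*}
\Rate_s(\xi,\delta)&\geq1-\delta-\frac{\xi}{s(q^{s/2}-1)}\\
&\geq1-\delta-\frac{2}{q^{\lfloor\xi/2\rfloor}-1}.
\end{align*}
\item[(ii)] If $1\leq\xi\leq2$, then
\begin{align}
\Rate_2(\xi,\delta)&\geq1-\frac32\delta-\frac{\xi}{q-1},\label{eq:two}\\
\Rate_2(\xi,\delta)&\geq\frac\xi2-\delta-\frac{\xi}{2(q-1)}.\label{eq:one}
\end{align}
\item[(iii)] If $s=2\lceil\log_q(1+\frac{2}{1-\delta})\rceil$, then $\Rate_s(1,\delta)\geq\frac{1-\delta}{2s}$.
\end{itemize}
\end{corollary}
\begin{IEEEproof}
In each case $A(q^s)=q^{s/2}-1$ by \eqref{eq:ihara}.
In (i), we have $1\leq\rho<2$ and keep the term $j=1$.
In (ii), the two minima are $\xi/2$ and $1-\xi/2$.
Keeping both terms gives \eqref{eq:two}, and keeping the first gives \eqref{eq:one}.
In (iii), we keep the term $j=s$ and use $1/A(q^s)\leq(1-\delta)/2$.
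\end{IEEEproof}

\begin{corollary}\label{cor:square}
If $q\geq19$ and $\frac{4}{q-1}\leq\delta\leq\min\{\frac14,\frac{2}{\sqrt q}\}$, then
\[
\Rate_2(1,\delta)>\max\{\RGV(1,\delta),\RDV(\delta)\}.
\]
\end{corollary}
\begin{IEEEproof}
By \eqref{eq:two}, the gain over $\RGV$ is at least $\delta(\frac12-\delta)-\frac1{q-1}$.
This is increasing for $\delta\leq\frac14$, and it is positive at $\delta=\frac4{q-1}<\frac14$.
The gain over $\RDV$ is at least $\frac{\sqrt q}{q-1}-\frac\delta2>0$.
\end{IEEEproof}

\begin{corollary}\label{cor:all}
Let $\xi\geq1$, and suppose that $q\geq607$, or $\xi\geq14$, or $\xi=1$.
Then there is an $s$ such that $\Rate_s(\xi,\delta)>\RGV(\xi,\delta)$ for all $\delta$ in a nonempty open subinterval of $(0,1)$.
\end{corollary}
\begin{IEEEproof}
By continuity, one value of $\delta$ suffices.

For $\xi=1$, take $\delta$ close to $1$ in Corollary~\ref{cor:simple}(iii).
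Then $2s(1-\delta)<1$, so the rate exceeds $(1-\delta)^2=\RGV(1,\delta)$.

For $\xi\geq2$, take $\delta=\frac12$ in Corollary~\ref{cor:simple}(i).
We need $4\xi^2<s(q^{s/2}-1)$, which follows from
\[
4(s+2)^2\leq s(q^{s/2}-1).
\]
This holds for $s=14$ and all $q$, and for $s=2$ and $q\geq33$.
It is preserved when $s$ increases by $2$, because the left side is multiplied by $(\frac{s+4}{s+2})^2\leq\frac{2(s+2)}{s}$ and the right side by at least $\frac{2(s+2)}{s}$.

It remains to treat $1<\xi<2$ with $q\geq607$.
If $\xi\leq1.72$, take $\delta=(2-\xi)/4$ in \eqref{eq:two}.
The gain is at least $\delta^2/\xi-\xi/(q-1)$, which is positive since $(\xi/\delta)^2<604$.
If $\xi\geq1.72$, take $\delta=\frac12$ in \eqref{eq:one}.
The gain is at least
\[
\frac\xi2+\frac1{4\xi}-1-\frac{1}{q-1}>0.005-\frac1{606}>0.
\]
This covers all cases.
\end{IEEEproof}

\begin{remark}
To guarantee a Singleton defect of at most $\varepsilon n$, the bound \eqref{eq:gv} needs the extension degree $m\geq\delta(1-\delta)\eta/\varepsilon$.
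By Corollary~\ref{cor:simple}(i), $m=2\eta\lceil\log_q(1+2/\varepsilon)\rceil$ is enough for infinitely many $\ell$.
\end{remark}

\subsection{Numerical Comparison}

Table~\ref{tab:rates} lists some asymptotic rates, rounded to four decimals.
The first three rows use a single level.
For binary codes with $\xi=16$ and $\delta=\frac12$, the gap to the Singleton bound falls from $1/64$ to $1/255$.
The last three rows use two levels and thus rely on the factor $j$ in Lemma~\ref{lem:inner}.
In the row with $q=64$, the line \eqref{eq:dv} is already above the GV bound, and the multilevel bound is above both.

\begin{table}[ht]
\centering
\caption{Asymptotic rates. A dash marks a negative value.}
\label{tab:rates}
\begin{tabular}{rrrccrcc}
\toprule
$q$ & $\xi$ & $\delta$ & $\RGV$ & $\RDV$ & $s$ & $\Rate_s$ & $1-\delta$\\
\midrule
2 & 16 & 0.50 & 0.4844 & -- & 16 & 0.4961 & 0.50\\
2 & 1 & 0.98 & 0.0004 & -- & 16 & 0.0010 & 0.02\\
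16 & 2 & 0.50 & 0.3750 & 0.1667 & 2 & 0.4333 & 0.50\\
25 & 1 & 0.25 & 0.5625 & 0.5000 & 2 & 0.5833 & 0.75\\
64 & 1 & 0.20 & 0.6400 & 0.6571 & 2 & 0.6841 & 0.80\\
256 & 1 & 0.05 & 0.9025 & 0.8833 & 2 & 0.9211 & 0.95\\
\bottomrule
\end{tabular}
\end{table}

\end{document}
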